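# A short proof of weak convergence for estimators of nonlinear cross-validated prediction metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval for the accuracy of a trained prediction algorithm rests on a limit theorem. Benkeser, Petersen and van der Laan (2020) state such a theorem for cross-validated one-step, estimating equations, and targeted minimum loss-based estimators. The difficulty is an empirical process term whose integrand depends on the validation data, and which is usually controlled by entropy inequalities. We control it with one orthogonal projection and the formula for the variance of a mean. This gives a single short proof for all three estimators. We show by example that the published statement is false for the last two estimators, and we prove it after two corrections. Neither correction is needed for the one-step estimator or for the two targeted estimators that those authors construct.

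**Keywords:** cross-validation; asymptotic linearity; AUC; targeted minimum loss-based estimation; estimating equations; orthogonal projection

## 1 Introduction

Many studies are too small to reserve a test set, so the observations that train a prediction algorithm must also measure its accuracy. Cross-validation (CV) makes this possible. However, a nonlinear metric such as the area under the receiver operating characteristic curve (AUC) involves nuisance parameters that a small validation sample estimates poorly. Benkeser et al. (2020), hereafter BPV, estimate these parameters in the training sample and use the validation sample to remove bias. Their Theorem 1 asserts a common Normal limit for three versions of this idea: a one-step estimator, an estimating equations estimator, and a cross-validated targeted minimum loss-based estimator (CVTMLE).

Two general arguments are used for results of this kind. The first conditions on the training sample and applies Chebyshev's inequality (Schick, 1986; Chernozhukov et al., 2018; Kennedy et al., 2020). Hubbard et al. (2016) use conditioning for data-adaptive targets, and BPV outline this argument in their Section 4. It is very short and settles the one-step estimator. It does not settle the CVTMLE, whose nuisance estimates have been updated with the validation data.

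The second argument bounds the empirical process uniformly over all possible updates. Zheng and van der Laan (2011) assume that the fluctuation parameters converge, impose an entropy condition, and apply Theorem 2.14.1 of van der Vaart and Wellner (1996). Bibaut and van der Laan (2017) and Levy (2018) follow this route, and Karim (2026a) also uses a maximal inequality over the fluctuation. For estimating equations, Fava (2025) proceeds through a functional central limit theorem. These methods apply widely, but they require substantial empirical process theory. Detailed analyses under explicit rate conditions are also available for particular treatment effects (Karim, 2026b; Liu et al., 2026).

Here we show that the first argument can do the work of the second. We project the estimated gradient onto a space of low dimension determined by the training sample. The validation data then enter only through scalar coefficients, which factor out of the empirical process. Splitting a series into a head and a tail is a classical device for elliptical Donsker classes (Dudley, 1987; van der Vaart and Wellner, 1996, Section 2.13). Our contribution is to apply it conditionally, with a projection, so that the consistency assumption already made by BPV controls the head.

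We do not prove the published statement word for word, because it is false. For the estimating equations estimator, the assumptions must be imposed at the solution of the equation. Otherwise the conclusion fails for the AUC estimator of BPV. For a general CVTMLE, the submodels need a regularity condition, and we show that ordinary smoothness is enough. With these corrections we prove the theorem for all three estimators. Under the published assumptions alone, we prove it for every one-step estimator and for both CVTMLEs of BPV, with any number of targeting steps. Our comments concern the printed article, since we have not seen its web supplement.

## 2 Preliminaries

### 2.1 Notation and parameter of interest

We observe independent copies $O_1,\dots,O_n$ of $O=(X,Y)\sim P_0$, with empirical measure $P_n$. Write $Pf=\int f\,dP$ and $\|f\|=(P_0f^2)^{1/2}$. When $f$ is random, only its argument is integrated. All estimators are taken to be measurable.

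The performance of a prediction function $\psi$ with values in $[0,1]$ is $\Phi_\psi(Q_{0,\psi})$, where $Q_{0,\psi}$ is the true value of a nuisance parameter $Q$. The gradient $D_\psi(Q,G)$ of this metric may involve a second nuisance parameter $G$. We write $D_{0,\psi}$ for the gradient at the true values, so that $P_0D_{0,\psi}=0$.

### 2.2 Cross-validation

Fix $K\ge2$. The observations are divided, independently of their values, into $K$ validation samples of nonrandom sizes $n_k$, with $n_k/n\to1/K$. The $k$-th validation sample has empirical measure $P^1_{n,k}$, and its complement is the $k$-th training sample.

The learning algorithm returns $\psi_n$ from all $n$ observations and $\psi^0_{n,k}$ from the $k$-th training sample. That training sample also gives nuisance estimates $Q^0_{n,k}$ and $G^0_{n,k}$. With $\phi_{0,k}$ denoting the true performance of $\psi^0_{n,k}$, the target is
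$$\phi_{0,\mathrm{cv}}=\frac1K\sum_{k=1}^K\phi_{0,k}.$$

### 2.3 Three CV-based estimators

Each estimator attaches a number $\phi_k$ and a function $D_k$ to fold $k$. In the table, $\psi=\psi^0_{n,k}$.

| Estimator | $\phi_k$ | $D_k$ |
|---|---|---|
| One-step, $\phi_{n,\mathrm{cvos}}$ | $\Phi_\psi(Q^0_{n,k})$ | $D_\psi(Q^0_{n,k},G^0_{n,k})$ |
| Estimating equations, $\phi_{n,\mathrm{cvee}}$ | $\phi_{n,\mathrm{cvee}}$ | $D_\psi(Q^0_{n,k},G^0_{n,k},\phi_{n,\mathrm{cvee}})$ |
| CVTMLE, $\phi_{n,\mathrm{cvtmle}}$ | $\Phi_\psi(Q^*_{n,k})$ | $D_\psi(Q^*_{n,k},G^0_{n,k})$ |

The one-step estimator is $K^{-1}\sum_k(\phi_k+P^1_{n,k}D_k)$. The estimating equations estimator solves $\sum_kP^1_{n,k}D_k=0$, using an estimating function $D_\psi(Q,G,\phi)$ that equals the gradient at $\phi=\Phi_\psi(Q)$.

The CVTMLE is $K^{-1}\sum_k\phi_k$. Here $Q^*_{n,k}$ is obtained from $Q^0_{n,k}$ by repeatedly minimizing the pooled validation loss along parametric submodels. As in Section 4 and Appendix A of BPV, the updates achieve $\sum_kP^1_{n,k}D_k=o_p(n^{-1/2})$.

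Thus, whichever estimator $\phi_n$ denotes,
$$\phi_n=\frac1K\sum_{k=1}^K\left(\phi_k+P^1_{n,k}D_k\right)+o_p(n^{-1/2}).\tag{1}$$

## 3 Analysis of the standard argument

Define the remainder $R_k=\phi_k-\phi_{0,k}+P_0D_k$ and the empirical process $\nu_k=n_k^{1/2}(P^1_{n,k}-P_0)$. Then (1) becomes
$$\phi_n-\phi_{0,\mathrm{cv}}=\frac1K\sum_{k=1}^K\left(n_k^{-1/2}\nu_kD_k+R_k\right)+o_p(n^{-1/2}).\tag{2}$$

Consider the following assumptions, made for each $k$:

(i) $\sup_\psi\sup_o|D_{0,\psi}(o)|<\infty$;

(ii) $\|D_k-D_{0,\psi^0_{n,k}}\|=o_p(1)$;

(iii) $R_k=o_p(n^{-1/2})$;

(iv) $\|D_{0,\psi_n}-D_*\|=o_p(1)$, where $D_*=D_{0,\psi^*}$ for a fixed $\psi^*$.

For the one-step estimator and the CVTMLE, these are exactly the assumptions of BPV. For the estimating equations estimator, BPV impose (ii) and (iii) on the first row of the table rather than the second. In all three cases they conclude that $n^{1/2}(\phi_n-\phi_{0,\mathrm{cv}})$ converges in distribution to $N(0,P_0D_*^2)$.

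In view of (2), the task is to replace $\nu_kD_k$ by $\nu_kD_*$. Fix $k$, and call $h\in L^2(P_0)$ a *training function* if it is determined by the $k$-th training sample. Given that sample, $\nu_kh$ has mean zero and variance at most $\|h\|^2$. Hence
$$\mathrm E\left(|\nu_kh|\;\middle|\;\text{training sample}\right)\le\|h\|.\tag{3}$$

For the one-step estimator we may take $h=D_k-D_*$. For the other two estimators this function depends on the validation sample, and the published conclusion can fail.

**Proposition 1.**

*(a) For the AUC estimating function of BPV, (i)–(iv) can hold for the first row of the table while $n^{1/2}(\phi_{n,\mathrm{cvee}}-\phi_{0,\mathrm{cv}})$ has limit $N(0,P_0D_*^2/4)$, with $P_0D_*^2>0$.*

*(b) A CVTMLE with one update along a univariate submodel can satisfy (i)–(iv), with $P_0D_*^2>0$, while $n^{1/2}(\phi_{n,\mathrm{cvtmle}}-\phi_{0,\mathrm{cv}})\to0$.*

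Both examples are in Appendix A. Because of (a), from now on we read (ii) and (iii) with each estimator's own row of the table. Because of (b), a general theorem must restrict how $D_k$ depends on the validation sample.

## 4 An alternative proof

We allow $D_k$ to be a series of training functions whose coefficients depend on all the data in any way.

(v) For each $k$, with probability tending to one,
$$D_k=\sum_{j\ge1}\beta_jh_j\quad\text{pointwise},$$
where the $h_j$ are training functions and the $\beta_j$ are random variables. For an integer $J$ and constants $r_m\to0$, none depending on $n$,
$$B:=\sup_{j>J}|\beta_j|=O_p(1)\qquad\text{and}\qquad\sum_{j>m}\|h_j\|\le r_m\quad(m\ge J).$$

Any sum with a fixed number of terms satisfies (v). In particular, (v) is automatic for the one-step estimator: take $h_1=D_k$ when $\|D_k\|<\infty$, and $h_1=0$ otherwise. Estimating functions that are affine in $\phi$, with square-integrable coefficients, need two terms. Section 5.1 verifies (v) for smooth submodels and smooth estimating functions.

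**Theorem 1.** *Let $\phi_n$ be any of the three estimators. Under (i)–(v),*
$$\phi_n-\phi_{0,\mathrm{cv}}=P_nD_*+o_p(n^{-1/2}),\tag{4}$$
*and $n^{1/2}(\phi_n-\phi_{0,\mathrm{cv}})$ converges in distribution to $N(0,P_0D_*^2)$.*

*Proof.* Fix $k$ and put $f=D_k-D_*$. Since $\psi^0_{n,k}$ has the law of $\psi_{n-n_k}$, assumptions (ii) and (iv) give $\|f\|=o_p(1)$. Choose nonrandom integers $m=m_n\ge J$ tending to infinity so slowly that $m\|f\|=o_p(1)$.

Apply Gram–Schmidt in $L^2(P_0)$ to $D_*,h_1,\dots,h_m$. This gives at most $m+1$ orthonormal training functions $e_l$. Let $\Pi h=\sum_lP_0(he_l)e_l$ be the projection onto their span. Since $\Pi$ fixes $D_*,h_1,\dots,h_m$, on the event in (v) we have
$$f=\sum_lP_0(fe_l)\,e_l+\sum_{j>m}\beta_j(h_j-\Pi h_j).$$
This identity holds in $L^2(P_0)$, and pointwise outside a null set determined by the training sample. Almost surely, then, we may apply $\nu_k$ term by term, which gives
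$$|\nu_kf|\le\|f\|\sum_l|\nu_ke_l|+B\sum_{j>m}|\nu_k(h_j-\Pi h_j)|.\tag{5}$$
On the right, $\nu_k$ acts only on training functions. Since $\|h_j-\Pi h_j\|\le\|h_j\|$, inequality (3) shows that the two sums have expectations at most $m+1$ and $r_m$. By Markov's inequality,
$$\nu_kf=\|f\|\,O_p(m)+O_p(r_m)=o_p(1).$$

Now (2) and (iii) give $\phi_n-\phi_{0,\mathrm{cv}}=K^{-1}\sum_kP^1_{n,k}D_*+o_p(n^{-1/2})$. Each $P^1_{n,k}D_*$ is $O_p(n^{-1/2})$, so we may replace the weights $1/K$ by $n_k/n$. This is (4), and the central limit theorem completes the proof. ∎

**Remark.** The proof uses (i) only to ensure that $\|D_*\|<\infty$. Without (iii), it yields (4) with $K^{-1}\sum_kR_k$ added on the right. Given the other assumptions, the average remainder must therefore be $o_p(n^{-1/2})$ for (4) to hold.

## 5 Examples

### 5.1 Smooth submodels and estimating functions

Often the validation sample affects $D_k$ only through a vector $\theta_n$ of fixed dimension $d$. For estimating equations, $\theta_n=\phi_{n,\mathrm{cvee}}$. For a CVTMLE with at most $d$ updates along submodels built from the current estimates, $\theta_n$ lists the fluctuation parameters.

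**Proposition 2.** *Suppose that, with probability tending to one, $D_k=f_{\theta_n}$ and $\theta_n$ lies in a fixed compact set $\Theta\subset\mathbb R^d$. Suppose that the family $(f_\theta)$ is determined by the training sample, and let $s>d/2$ be an integer. Assume that each map $\theta\mapsto f_\theta(o)$ is $s$ times continuously differentiable on a fixed neighborhood of $\Theta$. Assume also that its derivatives of orders $0,\dots,s$ are bounded there by $M(o)$, where $M$ is a training function with $\|M\|=O_p(1)$. Then (v) holds.*

The proof, in Appendix B, expands $f_\theta$ in a Fourier series in $\theta$. One derivative is enough for a univariate update, and $\theta_n$ need not converge.

### 5.2 Area under the receiver operating characteristic curve

In the examples of BPV, the gradient depends on an observation through a single real score. This makes any assumption on the submodels unnecessary.

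**Theorem 2.** *Theorem 1 remains true when (v) is replaced by the following condition.*

(v′) *For each $k$, with probability tending to one, $D_k-D_{0,\psi^0_{n,k}}=a\circ S$. Here $S$ is a real-valued function determined by the training sample, while $a:\mathbb R\to\mathbb R$ may depend on all the data and has total variation $O_p(1)$.*

Functions of bounded variation form a classical Donsker class, and van der Laan et al. (2024) use their entropy to handle transformations of cross-fitted predictions. Appendix C proves Theorem 2 directly, by projecting onto histograms.

Let $Y$ be binary, with $g_0=\mathrm{pr}(Y=1)\in(0,1)$. Let $F_y$ denote the distribution function of $\psi(X)$ given $Y=y$. The AUC estimating function of BPV is
$$D_\psi(Q,G,\phi)(x,y)=\frac yg\{F_0(\psi(x))-\phi\}+\frac{1-y}{1-g}\{1-F_1(\psi(x))-\phi\},\tag{6}$$
where $Q=(F_0,F_1)$ and $G=g$. The gradient is its value at $\phi=\int(1-F_1)\,dF_0\in[0,1]$.

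**Corollary 1.** *The CVTMLE of the AUC in BPV satisfies (4) under (i)–(iv) alone.*

*Proof.* Put $S(x,y)=\psi^0_{n,k}(x)+2y$. The updates shift $F_0$ and $F_1$ on the logit scale, so both stay nondecreasing with values in $[0,1]$. As a function of $S$, the gradient is therefore monotone on each of $[0,1]$ and $[2,3]$. Its absolute value is at most $1/\{g(1-g)\}$, which is $O_p(1)$ when $g$ is a sample proportion of cases or $g=g_0$. Both gradients in (v′) thus have variation $O_p(1)$. ∎

### 5.3 Sensitivity constrained rate of negative prediction

Fix $\rho\in(0,1)$, and let $c$ be the $\rho$-quantile of $F_1$. The sensitivity constrained rate of negative prediction (SCRNP) is $\phi=\mathrm{pr}\{\psi(X)\le c\}$. The gradient with which BPV define their estimators has the form
$$D(x,y)=I\{\psi(x)\le c\}-\phi-\gamma y\,[I\{\psi(x)\le c\}-\rho],$$
where the scalar $\gamma$ involves a ratio of densities.

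**Corollary 2.** *All three estimators of the SCRNP in BPV satisfy (4) under the published assumptions alone.*

*Proof.* The coefficient of $\phi$ is $-1$, so the estimating equations estimator equals the one-step estimator. Theorem 1 covers both.

For the CVTMLE, take $S$ as in Corollary 1. Then $D$ is a step function of $S$ with at most four pieces, each bounded in absolute value by $1+|\gamma|$. On $\{y=1\}$ we have $|D|\ge|\gamma|\min(\rho,1-\rho)-1$, and hence
$$|\gamma|\min(\rho,1-\rho)\le1+g_0^{-1/2}\|D\|.$$
By (i) and (ii), the right side is $O_p(1)$ for both the true and the targeted gradient. Thus (v′) holds. ∎

### 5.4 Additional examples

For the $\rho$-quantile of absolute prediction error, the gradient has the form $D=\gamma\{I(S\le c)-\rho\}$ with $S=|y-\psi(x)|$. Its variation in $S$ is $|\gamma|\le\|D\|/\min(\rho,1-\rho)$. So (i) and (ii) imply (v′), and a CVTMLE of this metric also needs only the published assumptions.

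## 6 Discussion

The established proof for a general CVTMLE localizes the fluctuation parameters and bounds the covering numbers and envelope of a class of gradients. It then invokes a maximal inequality proved by symmetrization and chaining. Inequality (5) replaces all of these steps, and its only probabilistic input is the variance bound (3). The nonsmooth examples need one further moment bound, which Appendix C proves in full.

For the one-step estimator alone, conditioning was already elementary, and we claim no improvement. Nor do we claim that (v) and (v′) cover every class allowed by the entropy condition of Zheng and van der Laan (2011). They do cover smooth finite-dimensional updates, without convergence of the fluctuation parameters, and every estimator that BPV construct explicitly.

Proposition 1(a) matters in practice. Suppose that the estimating function is $D_\psi(Q,G)-\{\phi-\Phi_\psi(Q)\}w$, and write $\phi^0_k$ and $R^0_k$ for the one-step quantities. The remainder at the solution is then
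$$R_k=R^0_k+(1-P_0w)(\phi_{n,\mathrm{cvee}}-\phi^0_k).$$
When $P_0w=1$, our assumption (iii) is the published one. For (6), however, $P_0w$ tends to $2$, so the published assumption omits a first-order term. Confidence intervals based on that estimator require a separate check of this term.

## Appendix A: Proof of Proposition 1

In both examples, $X$ is uniform on $[0,1]$ and $Y$ is an independent Bernoulli$(1/2)$ variable. The learner always returns $\psi(x)=x$, and the initial nuisance estimates equal the truth. Assumption (iv) is then immediate, and (i) follows from the formulas for the gradients.

**(a)** Here $F_0(u)=F_1(u)=u$ and $g=\phi_{0,\mathrm{cv}}=1/2$. For the first row of the table, the quantities in (ii) and (iii) are zero. The function (6) equals $D_*-2(\phi-1/2)$, where
$$D_*(x,y)=(2y-1)(2x-1),\qquad P_0D_*^2=1/3.$$
Hence
$$\phi_{n,\mathrm{cvee}}-\phi_{0,\mathrm{cv}}=\frac1{2K}\sum_kP^1_{n,k}D_*,$$
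and $n^{1/2}$ times this difference has limit $N(0,1/12)$.

**(b)** Let $\mu(u)=\mathrm{pr}\{Y=1\mid\psi(X)=u\}$ and $\kappa(t)=t(1-t)(2t-1)$. Consider the metric $\Phi=\mathrm E\,\kappa\{\mu(\psi(X))\}$. For $\psi(x)=x$, its gradient is
$$D(x,y)=\kappa'\{\mu(x)\}\{y-\mu(x)\}+\kappa\{\mu(x)\}-\Phi.$$
At the truth, $\mu\equiv1/2$, $\Phi=0$ and $D_*=(y-1/2)/2$. Thus $P_0D_*^2=1/16$.

We keep the law of $X$ uniform and update $\mu$ under squared error loss. Consider the step functions with finitely many rational break points and values in $\{0,1/2,1\}$ that equal $1/2$ outside a set of length at most $1/n$. List them as $\eta_1\equiv1/2,\eta_2,\dots$. Define a submodel by
$$\mu_\epsilon=1/2+\epsilon\quad(|\epsilon|\le1/4),\qquad\mu_j=\eta_j\quad(j=1,2,\dots),$$
with linear interpolation between $\epsilon=1/4,1,2,\dots$. The derivative of the loss at $\epsilon=0$ is $-4D_*$, so the submodel meets the score requirement of BPV.

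Almost surely the $X_i$ are distinct, so some $\eta_j$ fits every observation exactly. Any minimizer $\mu^*$ of the pooled validation loss therefore has $\mu^*(X_i)=Y_i$ for all $i$. Such a minimizer occurs at some $\epsilon>1$, so it equals $1/2$ outside a set of length at most $2/n$. It follows that $\Phi(Q^*)$, $\|D_k-D_*\|^2$ and $P_0D_k$ are all $O(1/n)$. This proves (ii) and (iii).

Since $\kappa(0)=\kappa(1)=0$, we also have $D_k(O_i)=-\Phi(Q^*)=O(1/n)$ for every $i$. The stopping rule is thus met after one update. Yet $\phi_{n,\mathrm{cvtmle}}-\phi_{0,\mathrm{cv}}=\Phi(Q^*)=O(1/n)$. ∎

## Appendix B: Proof of Proposition 2

We use the classical Cauchy–Schwarz argument for absolute convergence of Fourier series. After rescaling, assume that $\Theta\subset(-\pi,\pi)^d$. Multiply $f_\theta$ by a fixed smooth function of $\theta$ that equals one on $\Theta$ and has compact support inside both this cube and the given neighborhood.

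Let $\alpha_j(o)$ be the coefficients of the product in the real trigonometric basis $(\tau_j)$, orthonormal for the uniform distribution on the cube. Then $|\tau_j|\le\sqrt2$, and the $\alpha_j$ are training functions. If $\omega_j\in\mathbb Z^d$ is the frequency of $\tau_j$, Parseval's identity applied to the derivatives gives
$$\sum_j(1+|\omega_j|)^{2s}\alpha_j(o)^2\le CM(o)^2$$
for a constant $C$.

Since $2s>d$, the series $\sum_j(1+|\omega_j|)^{-2s}$ converges. By Cauchy–Schwarz, the Fourier series converges uniformly in $\theta$ for each $o$, so its sum is $f_\theta(o)$ on $\Theta$. Integrating the last display and applying Cauchy–Schwarz again gives
$$\sum_{j>m}\|\alpha_j\|\le r_m\|M\|,\qquad r_m^2=C\sum_{j>m}(1+|\omega_j|)^{-2s}\to0.$$
Thus (v) holds with $h_j=\alpha_j/(1+\|M\|)$ and $\beta_j=(1+\|M\|)\tau_j(\theta_n)$. ∎

## Appendix C: Proof of Theorem 2

By (iv) and (3), applied to the normalized difference, $\nu_k(D_{0,\psi^0_{n,k}}-D_*)=o_p(1)$. It remains to show that $\nu_kf=o_p(1)$ for $f=a\circ S$, since the last paragraph of the proof of Theorem 1 then applies. We know that $\|f\|=o_p(1)$ and that $a$ has variation $V=O_p(1)$.

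**Reduction to uniform variables.** Let $F$ and $q$ be the distribution and quantile functions of $S$ under $P_0$. For each validation observation, draw $U_i$ uniformly between $F\{S(O_i)-\}$ and $F\{S(O_i)\}$. Given the training sample, the $U_i$ are independent and uniform on $(0,1)$, and $S(O_i)=q(U_i)$ almost surely.

Write $\lambda$ for the uniform distribution and $\lambda_N$ for the empirical measure of $N$ independent uniform variables. The function $b=a\circ q$ has variation at most $V$. With $N=n_k$,
$$\lambda b^2=\|f\|^2,\qquad\nu_kf=N^{1/2}(\lambda_N-\lambda)b.$$

**Projection.** Divide $(0,1)$ into $m$ equal bins, with counts $N_1,\dots,N_m$. Let $H$ be the histogram distribution, which spreads mass $N_l/N$ uniformly over bin $l$. Define
$$\chi^2=Nm\sum_l\left(\frac{N_l}N-\frac1m\right)^2,\qquad W_{N,m}=N^{1/2}\sup_u\left|(\lambda_N-H)(0,u]\right|.$$
Writing $\lambda_N-\lambda=(H-\lambda)+(\lambda_N-H)$ gives the analogue of (5),
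$$|\nu_kf|\le\|f\|\,\chi+VW_{N,m}.\tag{7}$$
The first bound is Cauchy–Schwarz, and the binomial variance gives $\mathrm E\chi^2=m-1$. The second bound is Koksma's inequality. To check it, write $b$ as a difference of two nondecreasing functions whose total increases sum to at most $V$. Up to a constant, each is the integral over $t$ of the indicator that it exceeds $t$. These are indicators of intervals ending at $1$, on which $\lambda_N-H$ has absolute value at most $N^{-1/2}W_{N,m}$.

**The residual.** Let $A=\max_{1\le N\le n_k}(\mathrm EW_{N,1}^4)^{1/4}$, which is finite. Given the counts, the points in each bin are independent and uniform there. The contribution of a nonempty bin $l$ to $W_{N,m}$ therefore has the law of $(N_l/N)^{1/2}W_{N_l,1}$, and an empty bin contributes zero. Bounding a maximum by a sum, we obtain, for every $N\le n_k$,
$$\mathrm EW_{N,m}^4\le A^4\sum_l\mathrm E\left(\frac{N_l}N\right)^2=A^4\left(\frac1m+\frac{1-1/m}N\right).\tag{8}$$

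The case $m=2$ bounds $A$ itself. With two bins,
$$W_{N,1}\le N^{1/2}|N_1/N-1/2|+W_{N,2}.$$
The first term has fourth moment $(3-2/N)/16<1$. For $N\ge2$, the second has fourth moment at most $3A^4/4$ by (8). Since also $W_{1,1}\le1$, Minkowski's inequality gives $A\le1+(3/4)^{1/4}A$. Hence $A<15$. This bisection is in the style of Billingsley (1968, Section 12). Boundedness of $A$ is also a consequence of the inequality of Dvoretzky et al. (1956), which we have not used.

Finally, take $N=n_k$ and let $m\to\infty$ so slowly that $m\|f\|=o_p(1)$. Both terms on the right of (7) are then $o_p(1)$. ∎
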